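# Which Problems Have a Stochastic Relaxation without Traps? A Characterization for Bounded Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic relaxation replaces the minimization of $f$ by that of $\theta\mapsto\mathbb E_\theta(f)$. We determine which classes of $[0,1]$-valued objectives admit a *benign* relaxation: one with polynomially many parameters and polynomially bounded derivatives, all of whose approximate second-order stationary points are nearly optimal. Up to polynomial overhead and an additive error, these are exactly the classes for which a deterministic query strategy can certify a solution while the objective changes as an arbitrary supermartingale. The cost of sampling is not restricted.

It follows that a class solved deterministically in $r$ rounds of $k$ evaluations of constant accuracy has a benign relaxation of size $(2k)^{O(r)}$ for any constant error. The exponent must grow linearly in $r$. In particular, there are quadratics with cosine disturbances on a cube in $\mathbb R^n$ that have convex Gaussian relaxations and are globally minimized with $n$ evaluations, yet need benign relaxations of size $2^{\Omega(n)}$. We also show that excluding suboptimal saddle points can cost exponentially many parameters.

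**Keywords:** Global optimization · Stochastic relaxation · Black-box complexity · Strict saddle property

## 1 Introduction

A stochastic relaxation of $f:\Omega\to\mathbb R$ is the map $\theta\mapsto\mathbb E_\theta(f)$ given by a family of probability measures $(\mathbb P_\theta)$ on $\Omega$. The family is chosen before $f$ is known, so it has to serve a whole class of objectives.

Müller and Glasmachers [1] single out three traits that make a relaxation useful: consistency, smoothness, and convexity. Their sufficient conditions pull in opposite directions, since consistency comes from concentrated measures and convexity from wide ones. We allow arbitrary families and ask when the traits can be had together. In place of convexity, we require that every approximate second-order stationary point be nearly optimal.

For bounded objectives we answer this question up to polynomial overhead and an additive error. Call a supermartingale of objectives an *erosion*: values may fall at will, but may rise only as the outcome of a fair gamble. A class has a benign relaxation if and only if a deterministic strategy can certify a solution during any erosion.

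**Algorithms.** A benign relaxation can be minimized from every starting point by gradient and negative-curvature steps. Our lower bound in Section 6 covers more than these steps. It applies to any method that, from every suboptimal parameter, improves $\mathbb E_\theta(f)$ by an inverse polynomial amount using polynomially many expectations of inverse polynomial accuracy. The geometry of the parameter space plays no role, so projected and natural gradient steps [2] with this property are included.

Methods that rely on a special initialization or on exact comparisons are not covered. Our positive results assert existence and make no claim of efficient sampling.

**Motivation and Related Work.** The landscape property we use is a form of the strict saddle property [3]. The closest positive result for relaxations is due to Caramanis et al. [4]. For costs that are bilinear in polynomially many features, and under a variance condition, they obtain quasar-convex landscapes from exponential families and an entropy regularizer.

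Results in learning theory suggest that gradient methods might match black-box complexity [5] in general. Gradient descent from a designed initialization simulates statistical query algorithms [6]. For a fixed input distribution and the square loss, statistical query learning can even be made monotone from every starting point [7]. We show that the corresponding statement for stochastic relaxations fails exponentially, already for bisection, and we identify the query model that is equivalent to them.

Several ingredients come from elsewhere. Kanade, Valiant and Vaughan [8] observed that steadily improving algorithms tolerate slowly moving targets, and the easy direction of our theorem is in that spirit. The converse uses Burkholder's method of turning a martingale inequality into a concave function [9, 10], which is also used in online learning [11]. Simulating a neighborhood by bit flips goes back to [12].

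**Outline.** Section 2 gives two examples, the definitions, and the main theorem. Section 3 shows that descent withstands erosion. Section 4 recovers a potential from any strategy that withstands erosion, and Section 5 turns it into a relaxation. Section 6 determines the price of adaptivity and settles the examples. Section 7 shows why saddle points have to be allowed.

## 2 Relaxing a Class of Problems

We begin with two classes of quadratics with cosine disturbances.

**Example 2.1.**

1. *Few cosines.* Let
$$f(x)=p(x)+\sum_{j=1}^L a_j\cos(\langle\xi_j,x\rangle+\psi_j),\qquad \deg p\le2,$$
with all coefficients, frequencies and phases unknown. This includes the shifted and rotated Rastrigin functions.

2. *Bisection.* For $i,j\in\{0,\dots,M-1\}$ let
$$\varphi_j(i)=\begin{cases}1/2,&i<j,\\0,&i=j,\\1,&i>j.\end{cases}$$
Now take $M=2^n$ and $x\in[-\pi,\pi]^n$. Let $T\varphi(x)$ be the mean of $\varphi(i)$ when the binary digits of $i$ are independent and digit $l$ equals $1$ with probability $(1-\cos x_l)/2$. Put
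$$f_j(x)=\frac{\|x\|^2}{8\pi^2n}+\frac78\,T\varphi_j(x).$$
This is a strongly convex quadratic plus finitely many cosines with nonzero integer frequencies. As a function on $\mathbb R^n$, it has convex Gaussian relaxations at all large scales, by the corollary on deterministic cosine disturbances in [1]. Bisection on $\{0,\pi\}^n$ identifies $j$ from $n$ evaluations of accuracy $1/5$.

With bounded parameters, the first class has a benign relaxation of polynomial size (Corollary 6.4). The second has none (Theorem 6.2).

Throughout, $\Omega$ is a measurable space and $\mathcal F$ is a set of measurable functions $\Omega\to[0,1]$. A *distribution* is a probability measure on $\Omega$, and we write $\mu(f)=\int f\,d\mu$. A *target* is a map $v:\mathcal F\to\mathbb R$, typically $v(f)=\inf f+\varepsilon$. A distribution $P$ is *good* for $f$ if $P(f)\le v(f)$. All polynomials are universal and do not depend on $\Omega$, $\mathcal F$ or $v$.

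We call $\theta$ a *$\delta$-stationary point* of $F$ if $\|\nabla F(\theta)\|\le\delta$ and $\nabla^2F(\theta)\succeq-\delta I$.

**Definition 2.2 (Benign).** A family $(\mathbb P_\theta)_{\theta\in\mathbb R^d}$ with $1\le d\le K$ is **$K$-benign** for $(\mathcal F,v)$ if, for every $f\in\mathcal F$,

- $\theta\mapsto\mathbb E_\theta(f)$ is $C^3$, and its first three derivatives have operator norm at most $K$;
- $\mathbb P_\theta$ is good for $f$ at every $1/K$-stationary point.

We call the integer $K$ the size of the relaxation.

The next notion puts no structure on the parameter set.

**Definition 2.3 (Improvable).** A nonempty family $(\mathbb P_\theta)_{\theta\in\Theta}$ is **$K$-improvable** for $(\mathcal F,v)$ if each $\theta$ comes with distributions $q_1,\dots,q_K$ and a map $\theta':[0,1]^K\to\Theta$ such that, for all $f\in\mathcal F$ and $y\in[0,1]^K$,
$$\mathbb E_\theta(f)>v(f)\ \text{ and }\ \max_i|y_i-q_i(f)|\le\tfrac1K\quad\Longrightarrow\quad\mathbb E_{\theta'(y)}(f)\le\mathbb E_\theta(f)-\tfrac1K .$$

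**Definition 2.4 (Strategy).** A **strategy** of accuracy $\tau$ works in rounds. In each round it submits a list $q=(q_1,\dots,q_k)$ of distributions, determined by the earlier answers, and receives an answer $y\in\mathbb R^k$. We call $q_1$ the *proposal*.

- The answer is **valid** for a function $h$ if $\|y-q(h)\|_\infty\le\tau$.
- The round is **conclusive** if the proposal is good for every $f\in\mathcal F$ for which this answer is valid. This includes the case that there is no such $f$.

A strategy has *size* $N$ if it has $N$ rounds, lists of length $N$, and accuracy $1/N$.

A conclusive round stays conclusive when $\tau$ is reduced, so a strategy can always be padded to a larger size.

**Definition 2.5 (Erosion).** An **erosion** is a sequence of random measurable functions $h_t:\Omega\to[0,1]$, adapted to a filtration $(\mathcal G_t)$ on a finite probability space, such that
$$\mathbf E[h_{t+1}(x)\mid\mathcal G_t]\le h_t(x)\qquad\text{for all }x\in\Omega .$$
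A strategy is **erosion-proof** if, for every erosion and all $\mathcal G_t$-measurable answers $y_t$ valid for $h_t$, some round is conclusive with probability at least $1/2$.

**Theorem 2.6 (Characterization).** *Let $\mathcal F$ be any class of measurable functions $\Omega\to[0,1]$, let $v$ be any target, and let $\varepsilon\in(0,1]$.*

*(a) A $K$-benign family for $(\mathcal F,v)$ is $\mathrm{poly}(K)$-improvable.*

*(b) A $K$-improvable family yields an erosion-proof strategy of size $512K^4$ for $(\mathcal F,v)$.*

*(c) An erosion-proof strategy of size $N$ for $(\mathcal F,v)$ yields a $\mathrm{poly}(N/\varepsilon)$-benign family for $(\mathcal F,v+\varepsilon)$. Its derivative bounds hold for all measurable $h:\Omega\to[0,1]$.*

The family in (c) needs no regularizer. Its size does not depend on the cardinality or dimension of $\Omega$ or $\mathcal F$.

## 3 Descent under Erosion

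A *monotone functional* is a map $\Psi(h)=\mu(h)+c$ with a finite measure $\mu\ge0$ and a constant $c\ge0$. An erosion cannot increase such a functional in expectation.

**Lemma 3.1 (Descent).** *Suppose a strategy of accuracy $\tau$ with lists of length $k$ maintains a state $s$, and each state has a monotone functional $\Psi_s$ with $\Psi_s(1)\le B$. Suppose every inconclusive round changes the state from $s$ to some $s'$ with*
$$\Psi_{s'}(h)\le\Psi_s(h)-\delta$$
*for all $h:\Omega\to[0,1]$ for which the answer is valid. Then the strategy is erosion-proof at every size $N\ge\max\{k,1/\tau,2B/\delta\}$.*

*Proof.* This is the additive drift argument [13]. Freeze the state at the first conclusive round. Let $s_t$ be the state after round $t$, and let $A_t$ be the event that rounds $1,\dots,t$ are inconclusive. For $t\ge2$,
$$\begin{aligned}
\mathbf E\,\Psi_{s_t}(h_t)&\le\mathbf E\,\Psi_{s_{t-1}}(h_t)-\delta\,\mathbf P(A_t)&&\text{(assumption)}\\
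&\le\mathbf E\,\Psi_{s_{t-1}}(h_{t-1})-\delta\,\mathbf P(A_t)&&\text{(erosion, monotonicity).}
\end{aligned}$$
For $t=1$ the first line gives the bound $B-\delta\mathbf P(A_1)$. Summing yields $N\delta\,\mathbf P(A_N)\le B$. ∎

To store answers we use a version of the quadratic scoring rule,
$$S(y,u):=y^2+2(1-y)u=(y-u)^2+2u-u^2,\qquad y,u\in[0,1].$$
It takes values in $[0,2]$, and $h\mapsto S(y,q(h))$ is a monotone functional for every distribution $q$.

*Proof of Theorem 2.6(a).* Let $e_0=0$. At $\theta$, use the distributions with parameters $\theta+s(e_i+e_j)$ for $0\le i\le j\le d$, where $s\le1$. From values of accuracy $\tau$, forward differences give estimates $\hat g$ and $\hat H$ of the gradient and Hessian of $F=\mathbb E_\cdot(f)$. Their errors have norm at most $d(Ks+4\tau/s^2)$. Choose inverse polynomial $s$ and $\tau$ that make this at most $1/(24K^3)$.

Put $\theta'=\theta+e/(2K^2)$ with the unit vector $e$ defined below, and suppose $\mathbb P_\theta$ is not good for $f$.

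- If $\|\hat g\|>3/(4K)$, let $e=-\hat g/\|\hat g\|$. Then $\langle\nabla F,e\rangle\le-1/(2K)$, and Taylor's theorem gives $F(\theta')\le F(\theta)-1/(8K^3)$.

- Otherwise, let $e$ be a lowest eigenvector of $\hat H$ with $\langle\hat g,e\rangle\le0$. Here $\|\nabla F\|\le1/K$, so $\nabla^2F$ has an eigenvalue below $-1/K$. Hence $e^\top\nabla^2F\,e\le-1/(2K)$, and
$$F(\theta')-F(\theta)\le\frac1{48K^5}-\frac1{16K^5}+\frac1{48K^5}=-\frac1{48K^5}.$$

In both cases the improvement is inverse polynomial. ∎

*Proof of Theorem 2.6(b).* Let $\tau=1/(8K)$. A state is a pair $(\theta,y)$ with $y\in[0,1]^K$, and its functional is
$$\Psi(h)=\mathbb E_\theta(h)+\frac1{16K^2}\sum_iS(y_i,q_i(h)).$$
Submit $\mathbb P_\theta,\mathbb P_{\theta'(y)},q_1,\dots,q_K$, and apply the first rule that fits.

1. If the answer for some $q_i$ differs from $y_i$ by more than $4\tau$, overwrite $y_i$ with that answer, clipped to $[0,1]$. This lowers $\Psi$ by at least $8\tau^2/(16K^2)=1/(128K^4)$.

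2. If the answer for $\mathbb P_{\theta'(y)}$ is at least $1/(2K)$ below that for $\mathbb P_\theta$, replace $\theta$ by $\theta'(y)$. The first term of $\Psi$ falls by at least $1/(4K)$, and the second rises by at most $1/(8K)$.

Suppose neither rule fits and the answer is valid for $f\in\mathcal F$. Then $|y_i-q_i(f)|\le5\tau\le1/K$ for all $i$, while $\theta'(y)$ improves on $\theta$ by less than $1/K$. So $\mathbb P_\theta$ is good for $f$, and the round is conclusive. Apply Lemma 3.1 with $B=2$. ∎

## 4 Recovering a Potential

An erosion-proof strategy need not improve anything from one round to the next. We show that it nevertheless carries a monotone potential.

In this section and the next, fix an erosion-proof strategy of size $N$. Let $\tau=1/N$, and let $Y$ be the set of multiples of $\tau/4$ in $[0,1]$. A *word* $\sigma$ is a sequence of at most $N$ answers from $Y^N$. It is *open* if none of its rounds is conclusive. For $|\sigma|<N$, let $q_\sigma$ be the list submitted after the answers $\sigma$, and let $\sigma y$ be the word extended by $y$.

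**Lemma 4.1 (Potential).** *There are monotone functionals $V_\sigma$ with $V_\sigma(1)\le3N^2$ such that, for all measurable $f:\Omega\to[0,1]$,*

1. *$V_\emptyset(f)=1/2$;*
2. *$V_\sigma(f)\ge1$ if $\sigma$ is open and $|\sigma|=N$;*
3. *$V_{\sigma y}(f)\le V_\sigma(f)$ if $\|q_\sigma(f)-y\|_\infty\le\tau/4$.*

*Proof.* **Reduction to finite dimension.** Only finitely many distributions occur in the lists $q_\sigma$. Let $\nu$ be their average. Partition $\Omega$ into finitely many cells of positive $\nu$-measure such that, up to null sets, each of their densities varies by at most $\tau/4$ on each cell.

Let $E$ be the space of real functions that are constant on cells. Let $\bar f\in E$ be the cellwise $\nu$-average of $f$. Then $\|q_\sigma(f)-q_\sigma(\bar f)\|_\infty\le\tau/4$. We construct $V_\sigma$ on $E$ and set $V_\sigma(f):=V_\sigma(\bar f)$. Define the convex sets
$$C_{\sigma y}=\{h\in E:\ 0\le h\le1,\ \|q_\sigma(h)-y\|_\infty\le\tau/2\}.$$

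**A concave value function.** For $|\sigma|=N$, let $\Gamma_\sigma\equiv1$ if $\sigma$ is open and $\Gamma_\sigma\equiv0$ otherwise. For $|\sigma|<N$ and $h\in E$, let
$$\Gamma_\sigma(h)=\sup\Big\{\mathbf E\,\Gamma_{\sigma y}(h')-2N\,\big\|(\mathbf Eh'-h)_+\big\|_\infty\Big\}.$$
The supremum runs over finitely supported random pairs $(y,h')$ with $h'\in C_{\sigma y}$.

Each $\Gamma_\sigma$ is finite, at most $1$, nondecreasing, and $2N$-Lipschitz in the maximum norm. It is concave, because laws can be mixed and the penalty is convex. The choice $h'=h$ gives
$$\Gamma_{\sigma y}\le\Gamma_\sigma\quad\text{on }C_{\sigma y}.\tag{1}$$
Every $h\in E$ with $0\le h\le1$ lies in some $C_{\sigma y}$. By induction, $\Gamma_\sigma(h)\ge0$ for such $h$.

**The bound $\Gamma_\emptyset\le1/2$.** Unrolling the recursion shows that $\Gamma_\emptyset(h_0)$ is the supremum of
$$\mathbf P(y_1\cdots y_N\text{ is open})-2N\,\mathbf EZ_N\tag{2}$$
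over finite processes $(y_t,h_t)$ with $h_t\in C_{y_1\cdots y_t}$. Here $(\mathcal G_t)$ is the natural filtration and
$$Z_t=\sum_{s\le t}\big\|(\mathbf E[h_s\mid\mathcal G_{s-1}]-h_{s-1})_+\big\|_\infty .$$
Given such a process, put
$$\tilde h_t=(1-\tau/2)\,(h_t+\tau/2-Z_t)\,\mathbf 1\{Z_t\le\tau/2\}.$$
These functions take values in $[0,1]$. The sequence $Z_t$ is nondecreasing and $\mathcal G_{t-1}$-measurable, and
$$\mathbf E[h_t\mid\mathcal G_{t-1}]-Z_t\le h_{t-1}-Z_{t-1}.$$
Hence $(\tilde h_t)$ is an erosion.

As long as $Z_t\le\tau/2$, we have $|\tilde h_t-h_t|\le\tau/2$, so $y_t$ is valid for $\tilde h_t$. Afterwards the zero vector is a valid answer. Since the strategy is erosion-proof,
$$\mathbf P(y_1\cdots y_N\text{ is open},\ Z_N\le\tau/2)\le\tfrac12 .$$
By Markov's inequality, $\mathbf P(Z_N>\tau/2)\le2N\,\mathbf EZ_N$. So (2) is at most $1/2$.

**Affine majorants.** Start with $V_\emptyset\equiv1/2$, and suppose $V_\sigma$ is affine with $V_\sigma\ge\Gamma_\sigma$ on $E$. If $C_{\sigma y}$ is empty, let $V_{\sigma y}\equiv1$. Otherwise, by (1), the convex sets
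$$\{(h,z):z<\Gamma_{\sigma y}(h)\}\quad\text{and}\quad\{(h,z):h\in C_{\sigma y},\ z\ge V_\sigma(h)\}$$
are disjoint. The first is open and projects onto all of $E$, so a separating hyperplane exists and is not vertical. It is the graph of an affine function $V_{\sigma y}$ with
$$V_{\sigma y}\ge\Gamma_{\sigma y}\ \text{ on }E,\qquad V_{\sigma y}\le V_\sigma\ \text{ on }C_{\sigma y}.$$
Properties 1–3 follow.

For $g\ge0$ and $s>0$ we have $V_\sigma(sg)\ge\Gamma_\sigma(0)$ and $V_\sigma(-s\mathbf 1)\ge\Gamma_\sigma(0)-2Ns$. Letting $s\to\infty$ shows that the linear part of $V_\sigma$ is nonnegative and has mass at most $2N$. Also $V_\sigma(0)\ge\Gamma_\sigma(0)\ge0$. So $V_\sigma$ is a monotone functional.

Finally, any $h\in C_{\sigma y}$ gives $V_{\sigma y}(1)\le V_{\sigma y}(h)+2N\le V_\sigma(1)+2N$. Hence $V_\sigma(1)\le1+2N^2$ for all words. ∎

## 5 Imposing a Benign Landscape

By Lemma 4.1, continuing with true answers never raises the potential, and restarting after $N$ inconclusive rounds always lowers it. This holds even if the stored answers have nothing to do with $f$, which is what allows an arbitrary starting point.

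**Lemma 5.1 (Local Search).** *Let $\eta\in(0,1]$ and $\gamma=\eta/(512N^4)$. There is a directed graph with $2^{\mathrm{poly}(N)}$ vertices and out-degree $\mathrm{poly}(N)$, whose vertices $u$ carry distributions $P_u$ and monotone functionals $B_u$ with $B_u(1)\le4N^2$, such that the following holds. If $f\in\mathcal F$ and no edge out of $u$ lowers*
$$U_u(f):=P_u(f)+\eta B_u(f)$$
*by $\gamma$ or more, then $P_u(f)\le v(f)+\gamma$.*

*Proof.* A vertex is a triple $u=(\sigma,y,\iota)$, where $\sigma$ is an open word, $y\in Y^N$, and $\iota$ is a word with $|\iota|<N$. For $|\sigma|=N$ put $q_\sigma:=q_\emptyset$. Define
$$P_u=q_{\iota,1},\qquad B_u(f)=V_\sigma(f)+\frac{N-|\sigma|}{4N}+\frac1{16N^2}\sum_{i=1}^NS(y_i,q_{\sigma,i}(f)).$$
The last term lies in $[0,1/(8N)]$. There are four kinds of edges.

1. If $|\sigma|=N$, replace $\sigma$ by $\emptyset$. This takes $B_u(f)$ from at least $1$ to at most $7/8$.

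2. Change one coordinate of $y$. If $|y_i-q_{\sigma,i}(f)|>\tau/4$, moving to the nearest grid point lowers $B_u(f)$ by at least $(\tau^2/16-\tau^2/64)/(16N^2)\ge1/(512N^4)$.

3. If $|\sigma|<N$ and $\sigma y$ is open, replace $\sigma$ by $\sigma y$. If $\|y-q_\sigma(f)\|_\infty\le\tau/4$, this lowers $B_u(f)$ by at least $1/(8N)$.

4. If $|\sigma|<N$, replace $\iota$ by $\sigma$.

Suppose no edge gains $\gamma$. The first three kinds show in turn that $|\sigma|<N$, that $\|y-q_\sigma(f)\|_\infty\le\tau/4$, and that the round $(q_\sigma,y)$ is conclusive. Hence $q_{\sigma,1}(f)\le v(f)$. The fourth gives $P_u(f)\le q_{\sigma,1}(f)+\gamma$. ∎

Next we make the landscape smooth. For now we tolerate a small excess mass and a small term that does not depend on $f$.

**Lemma 5.2 (Smoothing).** *Let $\beta\in(0,1]$. There are $D\le\mathrm{poly}(N)$, $\delta\ge1/\mathrm{poly}(N/\beta)$, and functionals*
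$$F_\theta(f)=\bar P_\theta(f)+\mu_\theta(f)+c_\theta,\qquad\theta\in\mathbb R^D,$$
*with distributions $\bar P_\theta$, measures $\mu_\theta\ge0$ and numbers $c_\theta$, such that*

- *$\mu_\theta(\Omega)+|c_\theta|\le\beta$;*
- *$\bar P_\theta$, $\mu_\theta$ and $c_\theta$ are smooth in $\theta$, and their partial derivatives up to order three are $O(1)$, in total variation for the measures;*
- *for $f\in\mathcal F$, every $\delta$-stationary point of $\theta\mapsto F_\theta(f)$ satisfies $F_\theta(f)\le v(f)+\beta$.*

*Proof.* Apply Lemma 5.1 with $\eta=\beta/(5N^2)$.

**From edges to bit flips.** Fix a surjective decoding map from $\{\pm1\}^b$ to the vertices, with $b\le\mathrm{poly}(N)$. Label the edges out of each vertex by the nonzero elements of a group $H=\mathbb Z_2^a$ of polynomial order, adding loops if needed. For a code $z$, let $n_j(z)$ be a code of its $j$-th successor.

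Let $D=|H|b+|H|-1$. A point $x\in\{\pm1\}^D$ consists of registers $z_j\in\{\pm1\}^b$ for $j\in H$, and one selector bit for each $j\ne0$. Let $c\in H$ be the sum of those $j$ whose selector bit is $-1$. Let $u(x)$ be the vertex encoded by $z_c$. With $\rho=\gamma/(2D)$ and the Hamming distance $d_{\mathrm H}$, define
$$G(x)=U_{u(x)}(f)+\rho\sum_{j\ne0}d_{\mathrm H}\big(z_{c+j},n_j(z_c)\big).$$

Suppose every bit flip lowers $G$ by less than $\rho$. Then all Hamming terms vanish. Flipping selector $j$ therefore activates the $j$-th successor of $u(x)$, at a Hamming cost of at most $\rho D$. So every edge gains less than $\rho+\rho D\le\gamma$. By Lemma 5.1,
$$G(x)\le v(f)+\gamma+4N^2\eta.\tag{3}$$

**From bit flips to derivatives.** Extend $G$ multilinearly to $[-1,1]^D$. Put $\omega=\rho/8$, $x_i=\cos\theta_i$, $s_i=\sin\theta_i$, and
$$F_\theta(f)=G(x)-\omega\sum_ix_i^2 .$$
The multilinear extension is an average under a product distribution with means $x_i$. This gives the required form and the derivative bounds, with $\mu_\theta(\Omega)+|c_\theta|\le4N^2\eta+\gamma\le\beta$.

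Let $g_i=\partial_iG(x)-2\omega x_i$. Since $\partial_i^2G=0$,
$$\partial_{\theta_i}F=-s_ig_i,\qquad\partial_{\theta_i}^2F=-x_ig_i-2\omega s_i^2 .$$
At a $\delta$-stationary point we thus have $|s_ig_i|\le\delta$ and $x_ig_i+2\omega s_i^2\le\delta$. Multiplying the second inequality by $|s_i|$ gives $\omega|s_i|^3\le\delta$. Hence the nearest point $x^*\in\{\pm1\}^D$ satisfies
$$\|x-x^*\|_\infty\le(\delta/\omega)^{2/3}.$$
The second inequality also gives $x_i\partial_iG(x)\le\delta+2\omega$.

All partial derivatives of $G$ are $O(1)$. Flipping bit $i$ at $x^*$ therefore lowers $G$ by
$$2x_i^*\,\partial_iG(x^*)\le\rho/2+2\delta+O\big(D(\delta/\omega)^{2/3}\big).$$
Choose an inverse polynomial $\delta$ for which this is below $\rho$ and $|G(x)-G(x^*)|\le\gamma$. Then (3) holds at $x^*$, so
$$F_\theta(f)\le v(f)+2\gamma+4N^2\eta\le v(f)+\beta .\qquad∎$$

We will remove the extra terms separately on polynomially many subclasses, and then join the results.

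**Lemma 5.3 (Union).** *For $j=1,\dots,J$, suppose $(\mathcal F_j,v)$ has a $K$-benign family whose derivative bounds hold for all measurable $h:\Omega\to[0,1]$. For $\varepsilon\in(0,1]$, the pair $(\bigcup_j\mathcal F_j,v+\varepsilon)$ then has a $\mathrm{poly}(JK/\varepsilon)$-benign family with the same property.*

*Proof.* Let $\beta=\varepsilon/(3J)$, $w_i=\beta+1+\cos\phi_i$, and $W=\sum_iw_i\in[J\beta,3J]$. Mix the families, each with its own parameter $\theta^i$, using the weights $w_i/W$. The relaxed objective is
$$F=\sum_i\frac{w_i}{W}F_i(\theta^i),$$
and its derivatives are polynomially bounded.

Let $f\in\mathcal F_j$, and consider a $\delta$-stationary point for a sufficiently small inverse polynomial $\delta$. In the block $\theta^j$, the gradient and Hessian of $F$ are those of $F_j$ multiplied by $w_j/W\ge\beta/(3J)$. Hence $F_j\le v(f)$.

With $g_i=(F_i-F)/W$,
$$\partial_{\phi_i}F=-g_i\sin\phi_i,\qquad\partial_{\phi_i}^2F=-g_i\cos\phi_i-\frac{2g_i\sin^2\phi_i}{W}.$$
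So $|g_i\sin\phi_i|\le\delta$ and $g_i\cos\phi_i\le\delta(1+2/W)$. If $|F_i-F|\ge\beta$, this forces $\sin^2\phi_i\le\beta$ and gives $\cos\phi_i$ the sign opposite to $g_i$. Consequently,
$$F_i\ge F+\beta\ \Rightarrow\ w_i\le2\beta,\qquad F_i\le F-\beta\ \Rightarrow\ w_i\ge1 .$$
Every term of the sum $\sum_iw_i(F_i-F)=0$ is therefore at most $3\beta$. It follows that $F-F_j\le3J\beta=\varepsilon$. ∎

*Proof of Theorem 2.6(c).* For each $c\in Y$, run the strategy with all answers equal to $(c,\dots,c)$. Let $\mathcal Q$ be the set of the $O(N^3)$ distributions submitted in these runs. We split $\mathcal F$ according to the values $q(f)$ for $q\in\mathcal Q$.

**Nearly constant values.** Suppose these values differ by at most $\tau/2$. Then all answers of one of the runs are valid for $f$. The constant sequence $h_t=f$ is an erosion, so this run has a conclusive round, and some member of $\mathcal Q$ is good for $f$. Such functions are covered by $|\mathcal Q|$ constant families.

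**Two separated values.** Otherwise there are $q_\pm\in\mathcal Q$ with $q_+(f)-q_-(f)>\tau/2$. Round these two values to points $\alpha_\pm$ of a grid in $[0,1]$ with mesh $\zeta\le\tau/8$. Then $\alpha_+-\alpha_-\ge\tau/4$. The tuple $(q_\pm,\alpha_\pm)$ defines a subclass, on which $q_+-q_-$ can stand in for a constant.

Let $\lambda=\varepsilon/4$, apply Lemma 5.2 with $\beta=\lambda/(10N)$, and write $m_\theta=\mu_\theta(\Omega)$. Define
$$R_\theta=\bar P_\theta+\mu_\theta-m_\theta q_-+(c_\theta+m_\theta\alpha_-)\frac{q_+-q_-}{\alpha_+-\alpha_-},$$
$$\mathbb P_\theta=(1-\lambda)R_\theta+\lambda\,\frac{q_++q_-}2 .$$
The signed measure $R_\theta$ has total mass one. The displayed coefficients of $q_\pm$ in $R_\theta$ have absolute value at most $5N\beta=\lambda/2$. So $\mathbb P_\theta$ is a distribution, and its derivatives are polynomially bounded in total variation.

For $f$ in the subclass,
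$$R_\theta(f)-F_\theta(f)=m_\theta\big(\alpha_--q_-(f)\big)+(c_\theta+m_\theta\alpha_-)\Big(\frac{q_+(f)-q_-(f)}{\alpha_+-\alpha_-}-1\Big).$$
This is a combination of $m_\theta$ and $c_\theta$ with constant coefficients of order $N\zeta$. Choose an inverse polynomial $\zeta$ for which its value is at most $\beta$ and its gradient and Hessian have norm at most $\delta/2$.

A $\delta/4$-stationary point of $\mathbb E_\theta(f)$ is then $\delta$-stationary for $F_\theta(f)$. Note that $v(f)\ge0$, because the constant erosion yields a good proposal. At such a point, therefore,
$$\mathbb E_\theta(f)\le(1-\lambda)(v(f)+2\beta)+\lambda\le v(f)+\varepsilon/2 .$$

There are $\mathrm{poly}(N/\varepsilon)$ subclasses in total. Lemma 5.3, applied with $\varepsilon/2$, completes the proof. ∎

## 6 The Price of Adaptivity

We now compare relaxations with algorithms for a fixed objective. An *$(r,k,\tau)$-algorithm* for $(\mathcal F,v)$ is deterministic. It submits $k\ge1$ distributions in each of $r\ge1$ rounds and then outputs a distribution. The output must be good for every $f\in\mathcal F$ for which all answers were accurate to within $\tau\in(0,1]$.

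**Theorem 6.1 (Few Rounds).** *If $(\mathcal F,v)$ has an $(r,k,\tau)$-algorithm and $\varepsilon\in(0,1]$, then $(\mathcal F,v+\varepsilon)$ has a benign relaxation of size $(2k/\tau)^{O(r)}\varepsilon^{-O(1)}$.*

*Proof.* A state is a full table of answers $y\in[0,1]^{r\times k}$. It determines the queries $q_{il}$ and the output of the algorithm, where $q_{il}$ depends only on the rows before row $i$. With $\lambda=\tau^2/(64k)$, let
$$\Psi_y(h)=\sum_{i=1}^r\lambda^i\sum_{l=1}^kS(y_{il},q_{il}(h))\le1 .$$
Submit the output as the proposal, followed by all $q_{il}$, with accuracy $\tau/4$.

If every answer for a $q_{il}$ is within $3\tau/4$ of its stored value, the round is conclusive. Otherwise overwrite one offending entry $y_{il}$ with the clipped answer. Its term falls by at least $3\lambda^i\tau^2/16$. The later rows rise by at most $4k\lambda^{i+1}=\lambda^i\tau^2/16$. So $\Psi$ falls by at least $\lambda^r\tau^2/8$. Apply Lemma 3.1 and Theorem 2.6(c). ∎

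**Theorem 6.2 (Bisection).** *Let $\mathcal F$ be either $\{\varphi_j\}_{j<M}$ or, with $M=2^n$, the class $\{f_j\}_{j<M}$ of Example 2.1. Let $v(f)=\inf f+1/8$. Every $K$-improvable family for $(\mathcal F,v)$ has $K>M^{1/12}/5$. Every $K$-benign family has $K\ge cM^c$, where $c>0$ is an absolute constant.*

*Proof.* In both cases $v\le1/4$. Define
$$\chi_j(i)=\begin{cases}1/2,&i\le j,\\1,&i>j.\end{cases}$$
Then $\chi_j$ decreases pointwise in $j$, and $\chi_j-\varphi_j$ is half the indicator of $\{j\}$. Let $g_j$ be obtained from the $j$-th member of $\mathcal F$ by replacing $\varphi_j$ with $\chi_j$. Then $g_j$ decreases pointwise in $j$, and $7/16\le g_j\le1$.

Consider a strategy of size $N\ge6$ with $N^3\le M$. Each submitted distribution induces a distribution on indices, directly in the first case and through $T$ in the second. Call an index *heavy* in a round if one of these gives it mass above $2/N$. Each round has fewer than $N^2/2$ heavy indices.

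Let $j_0=0$, and let $j_t$ be the least index at or above $j_{t-1}$ that is not heavy in round $t$. Then $j_N\le N^3/2<M$. Answer round $t$ with the exact values for $h_t=g_{j_t}$. This is a deterministic erosion.

Since $j_t$ is not heavy, the answer is also valid for the $j_t$-th member of $\mathcal F$. On that member the proposal has value at least $7/16-1/N>1/4$. So no round is conclusive.

By Theorem 2.6(b), a $K$-improvable family must satisfy $(512K^4)^3>M$. Theorem 2.6(a) gives the last claim. ∎

**Corollary 6.3 (Tightness).** *For $\tau=1/5$ and $\varepsilon=1/8$, the exponent $O(r)$ in Theorem 6.1 is optimal up to a constant factor.*

*Proof.* Take $M=(k+1)^r$. With $k$ evaluations of accuracy $1/5$, one locates $j$ in one of $k+1$ equal blocks. So $\{\varphi_j\}$ has an $(r,k,1/5)$-algorithm for the target $0$. By Theorem 6.2, a benign relaxation for the target $1/8$ has size at least $c(k+1)^{cr}$. ∎

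A single round already covers many multimodal classes.

**Corollary 6.4 (Linear Spaces and Few Cosines).** *Let $\varepsilon\in(0,1]$.*

*(a) If $\mathcal F$ spans a space of dimension $m$, it has a benign relaxation of size $\mathrm{poly}(m/\varepsilon)$ for the target $\inf f+\varepsilon$.*

*(b) Let $m=4L+3$ and $\Omega=[-4nm,4nm]^n$. Let $\mathcal F$ consist of the functions in the first part of Example 2.1 that map $\Omega$ into $[0,1]$ and whose coefficients and frequency entries are bounded by $\Lambda$ in absolute value. Then $\mathcal F$ has a benign relaxation of size $\mathrm{poly}(n,L,\Lambda,1/\varepsilon)$ for the target $\min_{[-1,1]^n}f+\varepsilon$.*

In (b), the target is within $\varepsilon$ of the global minimum whenever a global minimizer lies in $[-1,1]^n$.

*Proof.* It suffices to find a set $X$ of polynomial size and an inverse polynomial $\tau$ with the following property: two members of $\mathcal F$ that differ by at most $2\tau$ on $X$ differ by at most $\varepsilon/8$ on the set over which we minimize. An algorithm then evaluates $X$ in one round and outputs an $\varepsilon/4$-minimizer of any member that fits the answers. Theorem 6.1, applied with $\varepsilon/2$, finishes the argument.

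(a) For a basis $b_1,\dots,b_m$, choose points $x_1,\dots,x_m$ at which $|\det(b_i(x_j))|$ is at least half its supremum. By Cramer's rule, $\sup|g|\le2\sum_j|g(x_j)|$ for all $g$ in the span.

(b) We use a leverage bound of the kind known from sparse Fourier interpolation [14, 15]. Let $g$ be a difference of two members, viewed as a function on $\mathbb R^n$. For fixed $x$ and $y$, the sequence $l\mapsto g(x+ly)$ lies in a shift-invariant space of dimension at most $m$.

Restrict this space to a window of $2m$ consecutive integers. The orthogonal projection onto the restriction has trace at most $m$, so one of its diagonal entries is at most $1/2$. Every sequence in the space has at most half of its squared norm on the window at that position. Shifting the position to $0$ gives
$$g(x)^2\le\sum_{0<|l|<2m}g(x+ly)^2 .$$

Let $x\in[-1,1]^n$, and let $y$ be uniform on $[-(2n-1),2n-1]^n$. Then $x+ly$ is uniform on a subcube of $Q_l=[-2n|l|,2n|l|]^n$ of relative volume $(1-\frac1{2n})^n\ge\frac12$. Let $\nu$ be the average of the uniform distributions on $Q_1,\dots,Q_{2m-1}$. Taking expectations gives
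$$\max_{[-1,1]^n}g^2\le8m\,\nu(g^2).$$

The functions $g^2$ take values in $[0,1]$ on $\Omega$. They depend on polynomially many bounded parameters, with a polynomial Lipschitz constant. Hoeffding's inequality and a union bound over a net give a sample $X$ of polynomial size on which the mean of every $g^2$ is within $\tau^2$ of $\nu(g^2)$.

If $|g|\le2\tau$ on $X$, it follows that $\max_{[-1,1]^n}g^2\le40m\tau^2$. Take $\tau=\varepsilon/(8\sqrt{40m})$. ∎

## 7 Saddle Points Are Necessary

One may ask whether "benign" in Theorem 2.6(c) can be strengthened to "convex", or at least to "free of suboptimal first-order stationary points". A topological obstruction rules this out. For a convex parameter set $\Theta$, call $\theta$ *first-order stationary* if $\langle\nabla F(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$.

We use the topological Radon theorem [16]: every continuous map from a $(d+1)$-dimensional simplex to $\mathbb R^d$ takes the same value at two points of disjoint faces.

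**Theorem 7.1 (Saddle Points).** *For every $n\ge1$ there is a class $\mathcal F_n$ on a finite set, all of whose members have minimum $0$, with the following properties.*

*(a) For $\varepsilon\in(0,1]$, it has a $\mathrm{poly}(n/\varepsilon)$-benign relaxation for the target $\varepsilon$.*

*(b) Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, and let $\theta\mapsto\mathbb P_\theta$ be $C^2$. If, for every $f\in\mathcal F_n$, every first-order stationary point has $\mathbb E_\theta(f)<1/2$, then $d\ge2^n-1$.*

*Proof.* Let $\Omega$ consist of the binary strings $w$ of length at most $n$, together with a copy $z^*$ of each string $z$ of length $n$. For a probability vector $p$ on $\{0,1\}^n$, put
$$\rho_w=\frac{\max\{p_z:z\text{ extends }w\}}{\max_zp_z},\qquad f_p(w)=1-\frac{\rho_w}4-\frac{|w|}{16n},\qquad f_p(z^*)=(1-4\rho_z)_+ .$$
Let $\mathcal F_n$ be the set of all $f_p$.

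(a) We give a strategy of accuracy $1/(128n)$ for the target $0$. Its state is a string $w$, with $\Psi_w(h)=h(w)$. It proposes $w^*$ if $|w|=n$, and $w$ otherwise. It also evaluates $w$, the children of $w$, and the empty string. If the answer for a child or for the empty string is at least $1/(32n)$ below that for $w$, it moves there. This lowers $\Psi$ by at least $1/(64n)$.

Suppose it does not move and the answer is valid for $f_p$. Then none of these strings is better than $w$ by $1/(16n)$. Every string of length below $n$ has a child that is better by exactly this amount, so $|w|=n$. Comparison with the empty string gives $f_p(w)\le3/4+1/16$. Hence $\rho_w\ge1/2$ and $f_p(w^*)=0$, so the round is conclusive. Apply Lemma 3.1 and Theorem 2.6(c).

(b) Consider projected gradient descent on $\mathbb E_\theta(f_p)$ with a small fixed step size. One step is continuous in $(\theta,p)$. It never raises the value, and it strictly lowers the value at nonstationary points. On the compact set $\{(\theta,p):\mathbb E_\theta(f_p)\ge1/2\}$, the decrease is therefore bounded below by a positive constant.

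A fixed number of steps from a fixed starting point thus defines a continuous map $p\mapsto\theta(p)$ with $\mathbb E_{\theta(p)}(f_p)<1/2$. If $d\le2^n-2$, the topological Radon theorem gives $p$ and $p'$ with disjoint supports and $\theta(p)=\theta(p')$. But then $f_p+f_{p'}\ge1$ everywhere, so the two expectations cannot both be below $1/2$. ∎

## 8 Conclusion

For bounded objectives, three properties are equivalent up to polynomial overhead and an additive error: having a benign relaxation, having an improvable family, and being solvable under erosion. Erosion is therefore the only obstruction to removing traps by relaxation.

The obstruction is harmless for problems solved in boundedly many rounds of inverse polynomial accuracy, such as quadratics with few cosine terms. It excludes problems as simple as bisection, even when they are written as disturbed quadratics with convex Gaussian relaxations. Convexity at large scales and easy global optimization together do not imply a benign relaxation of polynomial size.

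**Future Work.** The potential in Lemma 4.1 comes from a separation argument, and it would be useful to know when it can be computed and the resulting family sampled efficiently. Theorem 7.1 shows that any characterization of convex or saddle-free relaxations needs a further condition. Finally, rank-based methods reweight the objective according to the current distribution, so Lemma 3.1 does not apply to them. Whether they obey a similar characterization is open.
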